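# PROBABILITY-ONE HOMOTOPY CURVES OF EXPONENTIAL LENGTH FOR RANDOM TRIANGULAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The arc length of homotopy zero curves is estimated for affine mixed complementarity problems on $[-1,1]^n$ with independent Gaussian data and a strictly triangular matrix, the variables being listed in random order. If the standard deviations decay like $d^{-\beta}$ at distance $d$ from the diagonal, where $1/2<\beta<1$, then the zero curve of the Billups–Watson homotopy has length $\exp(\Theta(n))$ with probability tending to one. For a band of width $b$, where $(\log n)^3\le b\le n$, the length is $\exp(\Theta(n/\sqrt b))$. The lower bounds hold for every bounded, monotone, nondegenerate homotopy that treats each complementary pair separately, by rules chosen independently of the data. This class includes Lemke's path and a variable dimension path. For the Billups–Watson map on a layered ensemble of suitable polylogarithmic width, a lower bound $\exp(n/\operatorname{polylog} n)$ is proved for every path along which the homotopy residual is at most $1/n$. That bound therefore survives inexact tracking and small arbitrary perturbations of the problem.

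**Key words.** complementarity problems, homotopy methods, arc length, average-case complexity, path following.

**AMS subject classifications.** 65H20, 90C33, 68Q25, 60D05

## 1. Introduction

The convergence theory of probability-one homotopy methods [6] promises a path to a solution, but gives no estimate of its length. Billups and Watson [4] constructed such a path for every mixed complementarity problem with $C^2$ data and finite bounds. They showed that it is feasible, and that its length is finite when the solution reached is strongly regular. They also pointed out how hard it is to design a homotopy map whose zero curve is short. This paper considers whether the curve is short for randomly drawn problems, and whether a different complementarity function, smoother, starting point, or schedule would help when it is not.

Exponential behavior in the worst case is well known. It was established by Murty [11] for complementary pivoting, using a triangular matrix, by Savani and von Stengel [14] for bimatrix games, and by Hirsch, Papadimitriou, and Vavasis [7] for fixed point algorithms based on function values. These bounds come from instances designed for the purpose.

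Average-case results have mostly been favorable. Polynomial bounds are known for Lemke-type methods on random linear programs [1, 15] and for homotopies on random complex polynomial systems [3]. Megiddo [10] showed that a Lemke ray can meet exponentially many complementary cones in expectation, but his count includes cones that the algorithm need not visit. Recently, Attias et al. [2] proved an upper bound $2^{O(n)}$ for the length of the linear homotopy path of a randomly perturbed smooth map on the ball. Their accompanying query lower bound again rests on a constructed instance.

Here exponential length is shown to be typical for several ensembles of centered Gaussian problems with triangular structure. There are three results.

1. For the power and band ensembles of Section 2.3, with the variables in random order, *every* coordinatewise homotopy in the sense of Definition 2.2 has length at least $\exp(cn)$ and $\exp(cn/\sqrt b)$, respectively, with probability tending to one (Theorem 3.1). The rules defining the homotopy need not be smooth, and may depend on $n$ and on the coordinate, but not on the data.
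2. For the map of [4], these bounds are sharp up to the constant in the exponent (Theorem 4.1).
3. For the map of [4] on a layered ensemble, a nearly exponential bound holds for *every* path that satisfies the homotopy equations to within $1/n$ (Theorem 5.1).

The problems themselves are easy. Each is solved by forward substitution, and the Jacobian matrix of the Fischer–Burmeister reformulation at the solution is the identity. The curve of [4] is smooth and feasible and has no turning points.

The length comes from repeated amplification. When one coordinate moves, it drives later coordinates across their whole range, and each of these does the same. The closest precedent is the exponential stretching of curves by deep random networks, studied by Poole et al. [12] and Raghu et al. [13], and the idea of amplification is taken from there. The ill conditioning of random triangular matrices [17] is a linear analogue. The task here is to obtain bounds that hold with high probability, that are uniform over the rules, and that tolerate errors in the equations. The counting is done by following a random line of descent in a tree, as in Knuth [8].

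Section 2 describes the homotopies and the random problems. Section 3 proves the general lower bound, and Section 4 the upper bound. Section 5 treats inexact tracking, and Section 6 discusses the scope of the results.

## 2. Background

### 2.1. Notation

The norm $\|\cdot\|$ is Euclidean, $y_+:=\max(y,0)$, and $\operatorname{mid}$ is the median of three numbers. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the parameters $\beta$ and $K$ introduced below. The dimension $n$ is always assumed sufficiently large. An *arc* is a set homeomorphic to $[0,1]$.

A *swing* of the coordinate $x_k$ along a path $\gamma$ is a parameter interval at whose ends $x_k$ equals $-1/2$ and $1/2$, in either order. Let $\operatorname{sw}(\gamma)$ be the largest number of nonoverlapping swings made by a single coordinate. The length of $\gamma$ is at least $\operatorname{sw}(\gamma)$.

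A polygonal path also has at least $\operatorname{sw}(\gamma)$ segments. To see this, choose a zero of $x_k$ in each swing, and note that $x_k$ cannot be affine between two consecutive chosen zeros.

### 2.2. Complementarity problems and the default homotopy

Put
$$r(x,g):=\operatorname{mid}(x+1,\,x-1,\,g),\qquad x,g\in\mathbb R .$$
For $G:\mathbb R^n\to\mathbb R^n$, the mixed complementarity problem on $[-1,1]^n$ is the system $r(x_k,G_k(x))=0$, $k=1,\dots,n$. Since $r(x,g)$ is the projection of $g$ onto $[x-1,x+1]$,
$$|r(x,g)|\le\varepsilon\quad\Longrightarrow\quad |x|\le1+\varepsilon,\ \text{ and }\ |x+\operatorname{sign}g|\le\varepsilon\ \text{ if } |g|>\varepsilon. \tag{2.1}$$

The homotopy of [4] uses the smoothed Fischer–Burmeister function and its two-sided version,
$$\phi_\mu(u,v):=u+v-\sqrt{u^2+v^2+\mu^2},\qquad \psi_\mu(x,g):=\phi_\mu\bigl(x+1,\,-\phi_\mu(1-x,-g)\bigr).$$
The function $\phi_\mu$ is nondecreasing and 2-Lipschitz in each argument, and $\phi_\mu(u,v)\le\min(u,v)$. Hence $\psi_\mu$ is nondecreasing in both arguments and 4-Lipschitz in $g$.

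With $F^\mu_k(x):=\psi_\mu(x_k,G_k(x))$, the *default map* is
$$\rho_a(\lambda,x):=\lambda F^{\mu(\lambda)}(x)+(1-\lambda)(x-a),\qquad \mu(\lambda):=\alpha(1-\lambda). \tag{2.2}$$
As in the implementation in [4], assume that
$$a\in(-1,1)^n,\qquad 0<\alpha\le1,\qquad \alpha^2\le4(1-a_k)\ \text{ for all }k.$$
Under these conditions, [4, Theorem 4.1] shows that the zero curve $\gamma_a$ issuing from $(0,a)$ stays in $(-1,1)^n$ for $\lambda<1$. Throughout, $a$ and $\alpha$ are chosen independently of the problem data.

Consider the scalar expression
$$\lambda\psi_{\mu(\lambda)}(x,g)+(1-\lambda)(x-a_k). \tag{2.3}$$
It is nondecreasing in $x$, at most $-1$ at $x=-2$, and at least $\phi_1(3,1)>1/2$ at $x=2$. For $\lambda<1$ its derivative in $x$ is at least $1-\lambda$. It then has a unique zero $x=S_k(\lambda,g)$, which is smooth in $(\lambda,g)$ and nonincreasing in $g$. The feasibility theorem just quoted, applied to the scalar problem with constant function $g$, gives $|S_k|<1$.

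The following lemma describes the points where $\psi_\mu$ is small.

**LEMMA 2.1.** *Suppose that $\psi_\mu(x,g)=p$ and $|p|+\mu\le\delta$, where $0<\delta\le1/4$. For $s\in\{-1,1\}$ put*
$$y:=1+s(x-p),\qquad z:=s(g-p).$$

(a) *If $sx\le0$, then $\min(y,z)\ge-\delta^2$ and $y_+z_+\le\delta^2$.*

(b) *If $z\ge z_0$, where $\delta^2<z_0\le1$, then $|y|\le\delta^2/z_0$.*

(c) *In all cases, $|r(x,g)|\le2\delta$.*

*Proof.* An equation $\phi_\mu(u,v)=w$ implies
$$u\ge w,\qquad v\ge w,\qquad 2(u-w)(v-w)=w^2+\mu^2 .$$
Put $\zeta:=-\phi_\mu(1-x,-g)$. Then
$$2(x+1-p)(\zeta-p)=p^2+\mu^2,\qquad 2(1-x+\zeta)(\zeta-g)=\zeta^2+\mu^2, \tag{2.4}$$
and the four factors in parentheses are nonnegative.

Let $s=1$ and $x\le0$. Then $y\ge0$ and $z\le\zeta-p$, so $y_+z_+\le\delta^2$. As a function of $g$, the quantity $\zeta$ is nondecreasing, and it is at most $g+(g^2+\mu^2)/2$ because $1-x\ge1$. If $g<p-\delta^2$, it would follow that
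$$\zeta\le p-\delta^2+\tfrac12(\delta+\delta^2)^2<p,$$
which is impossible. Hence $z\ge-\delta^2$.

Let $s=-1$ and $x\ge0$. The first identity in (2.4) gives $0\le\zeta-p\le\delta^2$. The two factors in the second identity are $y+\zeta-p$ and $z+\zeta-p$, and their product is at most $\delta^2$. This proves (a).

In (b), $sx>0$ is impossible, since (a) applied with $-s$ would give $z\le\delta^2$. So (a) applies with $s$ and gives the claim.

For (c), choose $s$ with $sx\le0$. By (a), $|\min(y,z)|\le\delta$. Since $sx-1\le-1$,
$$s\,r(x,g)=\max\bigl(sx-1,\ sp+\min(y,z)\bigr)=sp+\min(y,z).\qquad\square$$

### 2.3. Random triangular problems

The problems studied have the form
$$G_k(x):=q_k+\sum_{j<k}M_{kj}x_j,\qquad q_k\sim N(0,1),\quad M_{kj}\sim N(0,\sigma_{kj}^2),$$
with all entries independent. *Row $k$* means $q_k$ together with the entries $M_{kj}$. Table 2.1 lists three ensembles and assigns an exponent $\Lambda$ to each. In the layered ensemble, $n=mT$ and the indices are divided into $T$ consecutive layers of size $m$.

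**TABLE 2.1.** *The ensembles. Standard deviations not listed are zero.*

| Ensemble | $\sigma_{kj}$ | Parameter range | $\Lambda$ |
|---|---|---|---|
| power | $(k-j)^{-\beta}$ for $j<k$ | fixed $\beta\in(1/2,1)$ | $n$ |
| band | $b^{-1/2}$ for $1\le k-j\le b$ | $(\log n)^3\le b\le n$ | $n/\sqrt b$ |
| layered | $m^{-1/2}$ for $j$ in the layer just before that of $k$ | $(\log n)^6\le m\le n^{1/20}$ | $(n/m)\log m$ |

In every case $\sigma_{kj}\le1$, $\sum_j\sigma_{kj}^2\le C$, and $\Lambda\ge\sqrt n$. It is convenient to write
$$G_k(x)=\langle\xi^k,A^k(x)\rangle,\qquad A^k(x):=(1,\sigma_{k1}x_1,\dots,\sigma_{k,k-1}x_{k-1}), \tag{2.5}$$
where the $\xi^k$ are independent standard Gaussian vectors. If $\|x\|_\infty\le K$, then $1\le\|A^k(x)\|\le V$ for a constant $V$.

Almost surely the problem has exactly one solution. It is given recursively by
$$\bar x_k=-\operatorname{sign}G_k(\bar x),$$
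and $G_k(\bar x)\ne0$ for all $k$. Direct differentiation gives $\nabla F^0(\bar x)=I$.

### 2.4. Coordinatewise homotopies

A *rule* is a continuous function $R:[0,1]\times\mathbb R^2\to\mathbb R$. Given rules $R_1,\dots,R_n$, consider the equations
$$R_{\pi(k)}\bigl(\lambda,x_k,G_k(x)\bigr)=0,\qquad k=1,\dots,n. \tag{2.6}$$
Here $\pi$ is a uniformly random permutation, independent of the data. It expresses the assumption that the variables are listed in random order.

The first $k$ equations involve only $\lambda,x_1,\dots,x_k$. Let $\Gamma_k\subset[0,1]\times\mathbb R^k$ be their solution set, and put $\Gamma_0:=[0,1]$.

**DEFINITION 2.2.** *The rules form a* coordinatewise homotopy *with bound $K\ge1$ and tolerance $\varepsilon\ge0$ if the following conditions hold.*

1. *For each $i$ there is a number $a_i$ such that $R_i(0,x,g)=0$ if and only if $x=a_i$.*
2. *$R_i(1,x,g)=0$ implies $|r(x,g)|\le\varepsilon$.*
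3. *Every zero of $R_i$ has $|x|\le K$. If $R_i(\lambda,x,g)=R_i(\lambda,x',g')=0$ and $g<g'$, then $x\ge x'$.*
4. *Almost surely each $\Gamma_k$ is an arc with one endpoint in $\{\lambda=0\}$, the other in $\{\lambda=1\}$, and no further point in either hyperplane.*

Condition 3 requires boundedness and monotonicity, and condition 4 requires nondegeneracy. Rules drawn at random, independently of the data and of $\pi$, are covered by conditioning on them. If they are exchangeable, then $\pi$ has no effect on the distribution of the curve. This is the case for (2.2) with fixed $\alpha$ and independent, identically distributed $a_i$.

Three examples show the extent of the definition.

*Single-valued rules.* Suppose that conditions 1–3 hold with $\varepsilon=0$, and that $R_i(\lambda,\cdot,g)$ has exactly one zero whenever $\lambda<1$. This zero is continuous in $(\lambda,g)$, since it is bounded and has a closed graph. Thus $\Gamma_k$ is a graph over $[0,1)$, and almost surely it converges to $(1,\bar x_1,\dots,\bar x_k)$. Condition 4 follows. This covers (2.2), as well as any other choice of complementarity function, smoother, weights, or separable starting map with these properties.

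*Lemke's path* [9]. For a covering vector $d$ with nonzero entries, take
$$R_i(\lambda,x,g):=r\bigl(x,\lambda g+(1-\lambda)d_i\bigr).$$

*A variable dimension path*, in the manner of [16]. Take
$$R_i(\lambda,x,g):=\operatorname{mid}(x+1,\ x+1-2\lambda_i,\ g),\qquad \lambda_i:=\operatorname{mid}(0,\,1,\,n\lambda-i+1). \tag{2.7}$$

In the last two examples, conditions 1–3 are immediate and condition 4 follows by induction. The arc $\Gamma_{k-1}$ is polygonal, with segments parallel to the axes in Lemke's case. The last argument of the median is affine on each segment, and almost surely it is nonzero at every vertex. It therefore has finitely many zeros, each a change of sign. Between these zeros $x_k$ follows one of its bounds, and at each zero a segment joins the two bounds.

The random order cannot be dropped from a theorem about all these homotopies. If $\pi$ is the identity, then (2.7) performs forward substitution, and its path has length at most $2n+1$.

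## 3. The lower bound

This section concerns the power and band ensembles. Write $\sigma_d$ for the standard deviation at distance $d$ from the diagonal, and put
$$D:=\bigl\lceil(\log n)^{2/(1-\beta)}\bigr\rceil\ \text{ (power)},\qquad D:=b\ \text{ (band)}.$$
In both cases $\sigma_d$ is nonincreasing, and
$$D\sigma_D\ge(\log n)^{3/2},\qquad n\sigma_D\ge\sqrt n. \tag{3.1}$$

**THEOREM 3.1.** *For the power and band ensembles there are constants $c,C>0$, depending only on $\beta$ and $K$, such that every coordinatewise homotopy with bound $K$ and tolerance $\varepsilon\le c\sigma_D$ satisfies*
$$\mathbb P\bigl\{\operatorname{sw}(\Gamma_n)\ge\exp(c\Lambda)\bigr\}\ge1-Cn^{-1/2}.$$

The proof exposes the rows one at a time. Section 3.1 shows that a new row has a fair chance of changing sign along an arc on which a recent coordinate moves. Section 3.2 finds a range of $\lambda$ in which half of the rules convert such a sign change into a swing, while some coordinate is still moving. Section 3.3 counts the swings that result.

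### 3.1. Sign changes

Choose $c_1\in(0,1/2)$ so that every centered Gaussian density with standard deviation in $[1,V]$ is at least $c_1$ on $[-1,1]$. All these densities are at most $1/2$. Put
$$\kappa:=\frac1{12\sqrt{1+K^2}},\qquad \eta:=\kappa\sigma_D,$$
and assume from now on that $\varepsilon\le c_1\eta$. In particular, $\varepsilon<\eta$ and $\varepsilon<1/8$.

**LEMMA 3.2.** *Let $u,v\in[-K,K]^{k-1}$ be fixed, and suppose that $|u_j-v_j|\ge1/4$, where $j=k-d$ and $1\le d\le D$. With probability at least $c\sigma_d$, one of $G_k(u),G_k(v)$ is at most $-\eta$ and the other is at least $\eta$.*

*Proof.* Assume without loss of generality that $\|A^k(v)\|\le\|A^k(u)\|$. Orthogonal projection in (2.5) gives
$$G_k(v)=t\,G_k(u)+Z,\qquad |t|\le1,$$
where $Z$ is a centered Gaussian variable independent of $G_k(u)$. Its variance is $\|A^k(v)-tA^k(u)\|^2$. Keeping only two components of this vector gives
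$$\operatorname{Var}Z\ \ge\ (1-t)^2+\sigma_d^2(v_j-tu_j)^2\ \ge\ \frac{\sigma_d^2(v_j-u_j)^2}{1+K^2}\ \ge\ (3\kappa\sigma_d)^2 .$$
The middle inequality uses $\sigma_d\le1$ and the Cauchy–Schwarz inequality applied to $v_j-u_j=(v_j-tu_j)-(1-t)u_j$.

The events $G_k(u)\in[-2\kappa\sigma_d,-\kappa\sigma_d]$ and $Z\ge3\kappa\sigma_d$ are independent, and their probabilities are at least $c_1\kappa\sigma_d$ and $1/7$. Together they imply $G_k(v)\ge\kappa\sigma_d$. Since $\kappa\sigma_d\ge\eta$, the lemma follows. $\square$

### 3.2. Marked arcs

Orient each $\Gamma_k$ from $\lambda=0$ to $\lambda=1$. Deleting $x_k$ maps $\Gamma_k$ continuously into $\Gamma_{k-1}$ and preserves the endpoints.

Let $I$ be a subarc of $\Gamma_{k-1}$ running from $u$ to $v$. Let $v'$ be the first point of $\Gamma_k$ lying over $v$, and let $u'$ be the last earlier point lying over $u$. The subarc from $u'$ to $v'$ is the *lift* of $I$. Its interior projects into the interior of $I$, so nonoverlapping arcs have nonoverlapping lifts.

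All points selected below are likewise first or last hitting points of closed sets. A point selected on $\Gamma_k$ is thus determined by the first $k$ rows and $\pi(1),\dots,\pi(k)$.

For each $i$, consider the set of $\lambda$ for which there exist $s\in\{-1,1\}$ and $x$ with
$$R_i(\lambda,x,s\eta)=0,\qquad sx\ge-1/2 .$$
This set is compact. It contains $0$ by condition 1, and it omits $1$ by condition 2 and (2.1). Let $\tau_i<1$ be its largest element, and let $s_i$ be a corresponding sign. The definition of $\tau_i$ gives, for both signs $s$,
$$\lambda>\tau_i,\quad R_i(\lambda,x,s\eta)=0\quad\Longrightarrow\quad sx<-1/2, \tag{3.2}$$
and monotonicity gives
$$R_i(\tau_i,x,g)=0,\quad s_ig<\eta\quad\Longrightarrow\quad s_ix\ge-1/2. \tag{3.3}$$

Let $\lambda_*$ be a median of $\tau_1,\dots,\tau_n$. Call $i$ *early* if $\tau_i\le\lambda_*$ and *late* if $\tau_i\ge\lambda_*$. Each class has at least $n/2$ members.

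*Step $k$* consists of revealing $\pi(k)$ and row $k$. For $k\le n/4$, given the earlier steps, $\pi(k)$ is early with probability at least $1/4$, and it is late with probability at least $1/4$. Row $k$ is independent of $\pi(k)$ and of the earlier steps.

A *marked arc* is a subarc of some $\Gamma_k$ that lies in $\{\lambda>\lambda_*\}$, together with an index $j\le k$, called its *mark*, such that the values of $x_j$ at its ends differ by at least $1/4$.

**LEMMA 3.3.** *For $k\le n/4$, given the earlier steps, step $k$ produces a marked arc in $\Gamma_k$ with mark $k$ with probability at least $c_1\eta/8$.*

*Proof.* Suppose that $i=\pi(k)$ is late, and write $s=s_i$. Let $u$ be the last point of $\Gamma_{k-1}$ with $\lambda=\tau_i$, and let $v$ be the terminal point of $\Gamma_{k-1}$. Neither point depends on row $k$. The variables $G_k(u)$ and $G_k(v)$ are centered Gaussians, so
$$\begin{aligned}\mathbb P\{sG_k(u)<\eta,\ sG_k(v)>\varepsilon\}&\ge\mathbb P\{sG_k(u)<\eta\}-\mathbb P\{sG_k(v)\le\varepsilon\}\\&\ge\left(\tfrac12+c_1\eta\right)-\left(\tfrac12+\tfrac\varepsilon2\right)\ \ge\ \tfrac12c_1\eta .\end{aligned}$$

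When this event occurs, lift the arc from $u$ to $v$. At the initial point of the lift, $sx_k\ge-1/2$ by (3.3). At its terminal point, $sx_k\le-7/8$ by (2.1). Except at the initial point, the lift lies in $\{\lambda>\tau_i\}$, and $\tau_i\ge\lambda_*$. The part that begins at the first point with $sx_k=-5/8$ is the required arc. $\square$

### 3.3. Counting the swings

*Proof of Theorem 3.1.* Take as root the first marked arc produced by Lemma 3.3. By (3.1), it appears by step $n/8$, except with probability $\exp(-c\sqrt n)$.

At each later step $k\le n/4$, test every current marked arc $I\subset\Gamma_{k-1}$. Say that $I$ is *hit* if $\pi(k)$ is early and $G_k$ is at most $-\eta$ at one end of $I$ and at least $\eta$ at the other. There are two cases.

- If $I$ is hit, then $G_k$ takes both values $\pm\eta$ on the lift of $I$. Since $\lambda>\lambda_*\ge\tau_{\pi(k)}$ there, (3.2) shows that the lift contains a swing of $x_k$. Cut this swing at the first zero of $x_k$. Replace $I$ by the two pieces, each with mark $k$, and call them the children of $I$.
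- If $I$ is not hit, replace it by its lift and keep its mark. Discard it if it has now failed $D$ tests.

The marked arcs present at any one step do not overlap. Regarding an arc and its successive lifts as one node gives a rooted tree in which every node has two children or none.

Different nodes use the same rows, so they are not independent. It suffices, however, to follow a single line of descent. Start at the root, and after each hit choose one of the two children by an independent fair coin. By Lemma 3.2, given the past, the chosen node is hit at its $d$th test with probability at least $c\sigma_d$.

Let $Y_\ell$ be the number of tests applied to the chosen node of generation $\ell$, with $Y_\ell=0$ if there is no such node. Then $Y_\ell\le D$. Given the history up to the birth of that node,
$$\mathbb P\{Y_\ell>d\}\le\exp\Bigl(-c\sum_{i\le d}\sigma_i\Bigr),\qquad 0\le d<D .$$
The sum is at least $d^{1-\beta}$ in the power ensemble and equals $d/\sqrt b$ in the band ensemble. Put $w:=n/\Lambda$, which is $1$ or $\sqrt b$, respectively. The first two conditional moments of $Y_\ell$ are then at most $C_1w$ and $C_1w^2$, for a constant $C_1$.

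Let $N:=\lfloor n/(20C_1w)\rfloor$. The conditional means of $Y_0,\dots,Y_{N-1}$ sum to at most $n/20$. Chebyshev's inequality, applied to the sum of the martingale differences, gives
$$\mathbb P\Bigl\{\sum_{\ell<N}Y_\ell>\frac n{10}\Bigr\}\le\frac{NC_1w^2}{(n/20)^2}\le\frac{20w}n\le\frac{20}{\sqrt n}.$$
By (3.1), the probability that one of these $N$ nodes is discarded is at most $n\exp(-c(\log n)^{3/2})$. Since $n/8+n/10<\lfloor n/4\rfloor$, the chosen line reaches generation $N$ with probability at least $1-Cn^{-1/2}$.

Let $Z_N\le2^N$ be the number of nodes of generation $N$. Given the data and $\pi$, the chosen line reaches that generation with probability exactly $2^{-N}Z_N$. Markov's inequality, applied to $1-2^{-N}Z_N$, now shows that
$$\mathbb P\{Z_N\ge2^{N-1}\}\ge1-Cn^{-1/2}.$$

On this event at least $2^{N-2}$ hits have occurred, and at least $2^{N-2}/n$ of them occurred at a single step $k$. These give nonoverlapping swings of $x_k$ on $\Gamma_k$, which lift to $\Gamma_n$. Since $N\ge c\Lambda$ and $\Lambda\ge\sqrt n$, the theorem follows. $\square$

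## 4. The length of the default curve

For the default map, the growth found in Section 3 is matched by an upper bound on the mean.

**THEOREM 4.1.** *For each of the three ensembles, and for any order of the variables chosen independently of the data, the zero curve of* (2.2) *satisfies*
$$\mathbb E\,\operatorname{length}(\gamma_a)\le\exp(C\Lambda).$$

*Proof.* Condition on the order. The curve is the graph of the smooth function defined recursively by $x_k(\lambda)=S_k(\lambda,G_k(x(\lambda)))$. Monotonicity and $|S_k|<1$ give
$$\int_{\mathbb R}|\partial_gS_k(\lambda,g)|\,dg\le2 . \tag{4.1}$$

The graph of $S_k$ is semialgebraic jointly in $(\lambda,g,a_k,\alpha,x)$. The sets $\{\lambda:S_k(\lambda,g)=x\}$ therefore have a uniformly bounded number of connected components [5]. For fixed $g$, at most countably many of these sets contain an interval. Integrating their cardinality over $x\in[-1,1]$ gives
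$$\int_0^1|\partial_\lambda S_k(\lambda,g)|\,d\lambda\le C\qquad\text{for all }g. \tag{4.2}$$

Condition also on the first $k-1$ rows, and write
$$A(\lambda):=A^k(x(\lambda)),\qquad g:=\langle\xi^k,A\rangle,\qquad g':=\langle\xi^k,A'\rangle .$$
Then $x_k'=\partial_\lambda S_k+g'\,\partial_gS_k$. The density $f_\lambda$ of $g$ is at most $\exp(-g^2/2V^2)$, uniformly in $\lambda$. By (4.2), the first term in $x_k'$ contributes at most a constant to $\mathbb E\int_0^1|x_k'|\,d\lambda$.

For the second term, Gaussian regression and $\|A\|\ge1$ give
$$f_\lambda(g)\,\mathbb E\bigl[\,|g'|\ \big|\ g\bigr]\le f_\lambda(g)\,\|A'\|\Bigl(1+\frac{|g|}{\|A\|}\Bigr)\le\|A'\|\le\sum_{j<k}\sigma_{kj}|x_j'| .$$
Combining this with (4.1), the numbers $v_k:=\mathbb E\int_0^1|x_k'|\,d\lambda$ satisfy
$$v_k\le C+2\sum_{j<k}\sigma_{kj}v_j .$$

By induction, $v_k\le C3^k$ in the power ensemble, $v_k\le C(1+2/\sqrt b)^k$ in the band ensemble, and $v_k\le C(1+2\sqrt m)^T$ in the layered ensemble. The expected length is at most $1+\sum_kv_k$. $\square$

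**COROLLARY 4.2.** *Consider the power or band ensemble with the variables in random order. There are constants $c,C>0$ such that each of the following holds with probability at least $1-Cn^{-1/2}$.*

1. *The zero curve of* (2.2) *satisfies $\exp(c\Lambda)\le\operatorname{length}(\gamma_a)\le\exp(C\Lambda)$.*
2. *The lower bound holds for the part of $\gamma_a$ with $\lambda\le1-c\sigma_D$.*
3. *For any given $\nu\in(0,c\sigma_D]$, the lower bound holds when $M$ is replaced by the $P$-matrix $M+\nu I$.*

*Proof.* The first statement follows from Theorem 3.1, Theorem 4.1, and Markov's inequality.

By Lemma 2.1(c), every zero of (2.3) with $\lambda\ge19/20$ has $|r(x,g)|\le10(1-\lambda)$. Rescaling $[0,1-c\sigma_D]$ to $[0,1]$ therefore gives a coordinatewise homotopy with tolerance $10c\sigma_D$. This proves the second statement.

For the third, replace $g$ by $g+\nu x$ in (2.3). The resulting rules are single valued and monotone, with bound $1$ and tolerance $\nu$. $\square$

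In the power ensemble, $\sigma_D$ is of the order of an inverse power of $\log n$. The second statement thus shows that the length cannot be avoided by an end game begun at a polynomially small distance from $\lambda=1$.

## 5. Inexact tracking

A curve tracker solves the homotopy equations only approximately. Since many swings take place within extremely short ranges of $\lambda$, one might expect a small residual to open a shortcut. This section shows that, for the layered ensemble, a residual of size $1/n$ does not. The order of the variables plays no role here.

**THEOREM 5.1.** *For the layered ensemble and the default map* (2.2), *the following holds with probability $1-O(1/\log n)$. Every continuous path $\gamma$ in*
$$\mathcal T:=\{(\lambda,x)\in[0,1]\times\mathbb R^n:\ \|\rho_a(\lambda,x)\|_\infty\le1/n\}$$
*that begins with $\lambda\le1-n^{-2/3}$ and ends with $\lambda\ge1-1/n$ satisfies*
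$$\operatorname{sw}(\gamma)\ge\exp\Bigl(c\,\frac nm\log m\Bigr).$$

Such a path may depend on all the rows, so the argument of Section 3 does not apply to it. Instead, a tree of motions that every path must perform is built from the data alone.

Throughout this section put
$$\varepsilon:=n^{-2/3},\qquad\theta:=1/\log n,\qquad t:=1-\lambda .$$
After an initial portion is discarded, a path as in the theorem begins at $t=\varepsilon$, stays in $\{t\le\varepsilon\}$, and ends with $t\le1/n$. Call such a path *admissible*.

Except with probability $ne^{-cm}$, every row $M_k$ of $M$ satisfies
$$\|M_k\|\le2,\qquad\text{and hence}\qquad\|M_k\|_1\le2\sqrt m. \tag{5.1}$$

The bounds following (2.3) show that $\|x\|_\infty\le2$ on $\mathcal T$. On an admissible path, the numbers $p_k:=F_k^{\mu(\lambda)}(x)$ therefore satisfy
$$p_k=t(a_k-x_k)+O(1/n). \tag{5.2}$$
Thus Lemma 2.1 applies with $\delta=5\varepsilon$. By part (c) of that lemma and (2.1),
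$$|x_k|\le1+10\varepsilon,\qquad\text{and}\qquad|x_k+\operatorname{sign}G_k(x)|\le10\varepsilon\ \text{ if }|G_k(x)|>10\varepsilon. \tag{5.3}$$

**DEFINITION 5.2.** *A* probe *consists of an index $j$, a closed interval $J\subset[-1,1]$ of length at least $\theta/4$, and signs $\omega_i$ for the other indices $i$ in the layer of $j$. A piece of an admissible path* realizes *the probe if $x_j$ runs from one end of $J$ to the other along the piece, and $|x_i-\omega_i|\le10\varepsilon$ throughout for all those $i$.*

### 5.1. The first probe

Put $s_k:=-\bar x_k$ and $\hat x(t):=(1-t)\bar x+ta$, and define the affine functions
$$h_k(t):=s_kG_k(\hat x(t))-t(1+s_ka_k).$$
Note that $h_k(0)=|G_k(\bar x)|$. To first order, $h_k(t)$ is the margin that holds $x_k$ near its bound. Call the index $k$

- *critical* if $\min(h_k(0),h_k(\varepsilon))\le\theta\varepsilon$;
- *decisive* if $h_k(0)>\theta\varepsilon$ and $h_k(\varepsilon)<-\theta\varepsilon$;
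- a *near tie* if $h_k(0)<\varepsilon^{2/3}$.

Let $j$ be the first critical index. The *root probe* has index $j$, signs $\omega_i:=\bar x_i$, and interval
$$J:=\{v:\ \theta/4\le1+s_jv\le\theta/2\}.$$
It is determined by the rows up to the end of the layer of $j$.

**LEMMA 5.3.** *With probability $1-O(\theta)$, the root probe exists, lies in the first $T/2$ layers, and is realized by a piece of every admissible path.*

*Proof.* Given the earlier rows, $G_k(\hat x(0))$ and $G_k(\hat x(\varepsilon))$ are centered Gaussian variables with variances in $[1,2]$. If $|G_k(\hat x(\varepsilon))-\varepsilon a_k|\le\varepsilon$, then $h_k(\varepsilon)\le0$ for either value of $s_k$. So $k$ is critical with conditional probability at least $c\varepsilon$.

If $k$ is critical but not decisive, then either $|G_k(\bar x)|\le\theta\varepsilon$, or $G_k(\hat x(\varepsilon))-\varepsilon a_k$ lies within $\theta\varepsilon$ of $\pm\varepsilon$. This has conditional probability at most $C\theta\varepsilon$. Hence, with probability $1-O(\theta)$, the index $j$ exists, is decisive, and is at most $L:=\lceil\varepsilon^{-1}\log n\rceil$. Note that $L+m<n/2$.

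Given the earlier rows, each index is a near tie with probability at most $\varepsilon^{2/3}$. Among the first $L+m$ indices, the probability of two near ties in equal or adjacent layers is therefore
$$O(Lm\varepsilon^{4/3})=o(\theta).$$
Exclude this event, and assume (5.1). Then
$$|h_k(t)-h_k(0)|\le6\sqrt m\,t, \tag{5.4}$$
so $j$ is a near tie, and it is the only one in its layer.

Fix an admissible path. The following estimates will be proved along it, by induction over the layers, for all $k\ne j$ up to the end of the layer of $j$:
$$|x_k-\hat x_k(t)|\le C\varepsilon^{4/3}\quad\text{if $k$ is not a near tie}, \tag{5.5}$$
$$|x_k-\bar x_k|\le C\varepsilon/\theta\quad\text{if $k$ is a near tie}. \tag{5.6}$$
The constants do not grow during the induction. Errors from the preceding layer enter only through terms that are negligible because $\sqrt m\,\varepsilon^{1/3}=o(\theta)$.

Write $s=s_k$ and $u=1+sx_k$, so that $|u|=|x_k-\bar x_k|$. By (5.2), the quantities in Lemma 2.1 are
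$$\begin{aligned}y&=u-t(1+sa_k)+tu+O(1/n),\\ z&=sG_k(x)-t(1+sa_k)+tu+O(1/n).\end{aligned} \tag{5.7}$$

Suppose that $k$ is not a near tie. The preceding layer, if there is one, is within $C\varepsilon/\theta$ of $\bar x$, so $sG_k(x)\ge\frac34\varepsilon^{2/3}$. By (5.3), $|u|\le10\varepsilon$. Also $z\ge\frac12\varepsilon^{2/3}$, so Lemma 2.1(b) gives $|y|\le50\varepsilon^{4/3}$. Since $1+s\hat x_k(t)=t(1+sa_k)$ and $1/n=\varepsilon^{3/2}$, estimate (5.5) follows.

Suppose that $k$ is a near tie, possibly $k=j$. The preceding layer contains no near tie, so (5.5) and (5.7) give
$$z=h_k(t)+tu+o(\theta\varepsilon). \tag{5.8}$$
If $k\ne j$, then $k$ lies in an earlier layer than $j$ and is not critical. Hence $h_k>\theta\varepsilon$ on $[0,\varepsilon]$. Since $u\ge-10\varepsilon$, it follows that $z\ge\theta\varepsilon/2$. Lemma 2.1(b) gives $|y|\le50\varepsilon/\theta$, and hence (5.6). This completes the induction.

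Finally take $k=j$. At the end of the path, $t\le1/n$, so (5.4) and (5.8) give $z\ge\theta\varepsilon/2$. As before, $u\le C\varepsilon/\theta<\theta/4$ there.

At the beginning of the path, $t=\varepsilon$. Either $sx_j>0$, in which case $u>1$, or Lemma 2.1(a) and (5.8) give
$$-25\varepsilon^2\le z\le-\theta\varepsilon+\varepsilon u+o(\theta\varepsilon).$$
In both cases $u>\theta/2$. Therefore $x_j$ crosses $J$. The other indices in its layer are not near ties, and their coordinates were shown above to stay within $10\varepsilon$ of $\bar x$. $\square$

### 5.2. Passing to the next layer

Put $Q:=\lfloor m^{1/8}\rfloor$.

**LEMMA 5.4.** *Fix a probe that is not in the last layer. Except on an event of probability $O(m^7\varepsilon^2)$, the rows of the next layer determine $Q-1$ probes in that layer, called its children, each with interval $[-1/2,1/2]$. If* (5.1) *holds, every piece of an admissible path that realizes the given probe contains nonoverlapping pieces realizing all its children.*

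*Proof.* For each $k$ in the next layer, define
$$\ell_k(v):=q_k+\sum_{i\ne j}M_{ki}\omega_i+M_{kj}v .$$
These affine functions are independent. For each of them the intercept and slope are independent centered Gaussian variables, with variances $2-1/m$ and $1/m$.

Divide $J$ into $2Q+1$ equal parts, and let $J_1,\dots,J_Q$ be the even-numbered parts. Their lengths, their mutual distances, and their distances from the ends of $J$ are at least
$$\Delta:=\frac\theta{4(2Q+1)} .$$

For $1\le\nu\le Q$, let $k_\nu$ be the first index $k$ for which $|M_{kj}|\ge m^{-1/2}$ and $\ell_k$ has its root in $J_\nu$. Call this root $v_\nu$. Each row qualifies with probability at least $c\Delta/\sqrt m$. Since $\Delta\sqrt m\ge c(\log n)^{5/4}$, all the indices $k_\nu$ exist, except with probability
$$Q\exp(-c\Delta\sqrt m)=o(\varepsilon^2).$$

Put $w:=31m\varepsilon$, and note that $w=o(\Delta/\sqrt m)$. Say that $\nu$ is *spoiled* by an index $i\ne k_\nu$ of the same layer if $|\ell_i(v_\nu)|\le3w$. For $\nu'\ne\nu$, the index $k_{\nu'}$ cannot spoil $\nu$, because $|\ell_{k_{\nu'}}(v_\nu)|\ge\Delta/\sqrt m$.

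Suppose that two values of $\nu$ are spoiled. Then there are rows $k,k'$ whose roots $v,v'$ are at least $\Delta$ apart, and indices $i,i'\notin\{k,k'\}$ with
$$|\ell_i(v)|\le3w,\qquad|\ell_{i'}(v')|\le3w .$$
Given rows $k$ and $k'$, the joint density of $\ell_i(v)$ and $\ell_{i'}(v')$ is at most $1$ if $i\ne i'$, and at most $\sqrt m/\Delta$ if $i=i'$. A union bound over the four indices gives probability at most
$$Cm^4w^2\sqrt m/\Delta=O(m^7\varepsilon^2).$$

Outside these exceptional events, take the first $Q-1$ unspoiled values of $\nu$. To each assign the probe with index $k_\nu$, interval $[-1/2,1/2]$, and signs $-\operatorname{sign}\ell_i(v_\nu)$.

Now assume (5.1), and consider a piece that realizes the given probe. Along it, $|G_k(x)-\ell_k(x_j)|\le20\sqrt m\,\varepsilon$. By (5.3),
$$|\ell_k(x_j)|\ge w/\sqrt m\quad\Longrightarrow\quad|x_k+\operatorname{sign}\ell_k(x_j)|\le10\varepsilon. \tag{5.9}$$

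The intervals $[v_\nu-w,v_\nu+w]$ are disjoint and contained in $J$. For each selected $\nu$ there is thus a subpiece on which $x_j$ crosses this interval without leaving it, and these subpieces do not overlap.

At the two ends of the subpiece, $\ell_{k_\nu}(x_j)$ has opposite signs and modulus at least $w/\sqrt m$. By (5.9), $x_{k_\nu}$ crosses $[-1/2,1/2]$. Every other $\ell_i$ has slope at most $2$ in modulus and satisfies $|\ell_i(v_\nu)|>3w$. It therefore keeps its sign and has modulus greater than $w$ throughout the subpiece. By (5.9) again, part of the subpiece realizes the child. $\square$

*Proof of Theorem 5.1.* Starting at the root probe, form $N:=\lfloor T/2\rfloor$ generations by Lemma 5.4. A probe for which the construction fails has no children. Each probe is determined by the rows up to its own layer, so the lemma applies conditionally on those rows.

Follow a uniformly random line of descent. Given that the root exists in the first $T/2$ layers, this line fails to reach generation $N$ with probability at most
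$$CTm^7\varepsilon^2=Cm^6n^{-1/3}\le Cn^{-1/30}.$$
As in Section 3.3, Markov's inequality shows that generation $N$ then contains at least $\frac12(Q-1)^N$ probes, except with probability $O(n^{-1/30})$.

Assume this event, (5.1), and the conclusion of Lemma 5.3. By induction, every admissible path realizes all these probes on nonoverlapping pieces. Each piece is a swing of one of the $m$ coordinates in a single layer. Hence
$$\operatorname{sw}(\gamma)\ge\frac{(Q-1)^N}{2m}\ge\exp(cT\log m).\qquad\square$$

Because Theorem 5.1 covers all paths simultaneously, it also applies to changes made after the data are known.

**COROLLARY 5.5.** *For the layered ensemble, the following statements hold simultaneously with probability $1-O(1/\log n)$. In statements* 2–4, *paths are understood to run from $\lambda=0$ to $\lambda\ge1-1/n$.*

1. *The default curve satisfies $\exp(c\Lambda)\le\operatorname{length}(\gamma_a)\le\exp(C\Lambda)$.*
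2. *Every polygonal path contained in $\mathcal T$ has at least $\exp(c\Lambda)$ segments.*
3. *Let $\tilde G$ be any continuous map with $\|\tilde G-G\|_\infty\le1/(4n)$ on $[-1,1]^n$. Every path of zeros of the default map for $\tilde G$ has length at least $\exp(c\Lambda)$.*
4. *Let $H$ be any map with $\|H(\lambda,x)-(x-a)\|_\infty\le n^{-1/3}$ whenever $\lambda\ge1-n^{-2/3}$. Every path of zeros of $\lambda F^{\mu(\lambda)}(x)+(1-\lambda)H(\lambda,x)$ has length at least $\exp(c\Lambda)$.*

*Proof.* Statements 1 and 2 follow from Theorems 4.1 and 5.1 and Section 2.1. In statement 3 the zeros lie in the cube, and $\psi_\mu$ is 4-Lipschitz in $g$, so they lie in $\mathcal T$. In statement 4 the part of the path after its last visit to $\lambda=1-n^{-2/3}$ lies in $\mathcal T$. $\square$

The maps $\tilde G$ and $H$ may be nonlinear, may couple all the variables, and may depend on $M$, $q$, and $\bar x$. In particular, the lower bound for the layered ensemble does not depend on exact triangularity.

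## 6. Conclusions

For three Gaussian ensembles of triangular complementarity problems, the logarithm of the arc length of the Billups–Watson curve has been determined up to a constant factor. In the power ensemble it is proportional to $n$. A zero curve can thus be feasible, monotone in $\lambda$, and convergent to a unique strongly regular solution, and still be exponentially long on most instances.

In the power and band ensembles with randomly ordered variables, no choice of rules within Definition 2.2 improves the order of the exponent. In the layered ensemble, inexact tracking with residual $1/n$ does not improve it either. On the other hand, the rules (2.7) give a path of length $O(n)$ once they are matched to the triangular order. Billups and Watson proposed tailoring the homotopy map to the problem in order to keep the curve bounded. The present results show that such tailoring can reduce the length from exponential to linear even when boundedness is assured.

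The bounds are asymptotic, and the constants have not been optimized. They do not cover full matrices with identically distributed entries. Theorem 3.1 does not cover rules that depend on the data, such as the Newton homotopy, and Theorem 5.1 does not cover methods whose steps leave $\mathcal T$. Whether strong coupling of the variables in the homotopy map can shorten the curve, without knowledge of their order, remains open.
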